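# Optimistic Policy Iteration up to Constants: A Short Proof of the Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the setting of finite Markov Decision Processes with discount factor $\gamma\in(0,1)$, we give a short proof of the performance bound of Thiery & Scherrer (2010a) for approximate optimistic policy iteration: if every evaluation error is at most $\epsilon$ in max norm, then the asymptotic loss of the greedy policies is at most $2\gamma\epsilon/(1-\gamma)^2$. The proof subtracts a constant from each value function. This leaves the policies unchanged, and the constants can be chosen so that the Bellman operator increases every shifted function. The bound then follows from one scalar recurrence, the same as for approximate Value Iteration. The argument also gives a max-norm bound after finitely many iterations, with errors in the greedy step.

## 1. Introduction

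We study how evaluation errors affect **optimistic policy iteration**, a scheme that alternates between choosing a greedy policy and evaluating it partially. Its instances include Value Iteration, Modified Policy Iteration (Puterman & Shin, 1978) and λ-Policy Iteration (Bertsekas & Ioffe, 1996). Thiery & Scherrer (2010a, Theorem 1) showed that, in a discounted problem with uniformly bounded errors, the whole family enjoys the guarantee known for approximate Value and Policy Iteration (Bertsekas & Tsitsiklis, 1996). Their proof appears in a separate report (Thiery & Scherrer, 2010b).

The difficulty is that the optimistic update is in general neither a contraction nor an improvement of the value function (Scherrer et al., 2012, Section 4). The established way around it uses **three coupled sequences**: the Bellman residual, the distance from the estimate to the optimal value, and the gap between the estimate and the value of the current policy. One bounds the first, inserts the result into the other two, and adds. This method, due to Thiery & Scherrer (2010b), is followed by Scherrer et al. (2012), Lesner & Scherrer (2013) and Bertsekas (2018, Section 2.5.2). Scherrer (2013) gives a related componentwise analysis of λ-Policy Iteration.

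Without errors, an easier route is classical. If the Bellman operator $B$ increases the initial value function, a **monotonicity** argument shows that the algorithm is at least as fast as Value Iteration (Puterman & Shin, 1978; Puterman, 1994, Section 6.5). Any initial function can be brought to this case by a **constant shift**, a device used by Bertsekas & Ioffe (1996). With sampling errors, Sidford et al. (2018) keep the inequality $Q\le BQ$ in a modified Value Iteration (on state values), which lowers its estimates and accepts only the updates that improve them.

In this article, we observe that the classical route remains open in the presence of errors, for the unmodified algorithm. It suffices to shift at every iteration, in the analysis only, and the right shift gives exactly the constant of Thiery & Scherrer. The ingredients are those just credited; our contribution is this way of combining them, which we have not seen elsewhere. Figure 1 places it among the related works.

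| Analysis | multi-step evaluation | evaluation errors | algorithm unchanged | relies on $Q\le BQ$ |
|---|:-:|:-:|:-:|:-:|
| Puterman & Shin (1978); Bertsekas & Ioffe (1996) | × | | × | × |
| Thiery & Scherrer (2010b) and its extensions | × | × | × | |
| Sidford et al. (2018) | | × | | × |
| This article | × | × | × | × |

*Figure 1. Scope and technique of the closest analyses.*

Section 2 fixes the notation and treats one exact step. Section 3 proves the bound. Section 4, which that proof does not need, gives a non-asymptotic version.

## 2. Exact case: one optimistic step

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $P$, expected rewards $\mathcal R$ and discount factor $\gamma\in(0,1)$. Value functions are real vectors indexed by $\mathcal S\times\mathcal A$. Inequalities between them are componentwise, and scalars are identified with constant vectors. The Bellman operators of a policy $\pi:\mathcal S\to\mathcal A$ and of the control problem are

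$$
\begin{aligned}
(B_\pi Q)(s,a)&=\mathcal R(s,a)+\gamma\sum_{s'}P(s,a,s')\,Q(s',\pi(s')),\\
(BQ)(s,a)&=\mathcal R(s,a)+\gamma\sum_{s'}P(s,a,s')\max_{a'}Q(s',a').
\end{aligned}
$$

A policy is greedy with respect to $Q$ if $\pi(s)\in\arg\max_aQ(s,a)$ for all $s$. From the definitions, $B_\pi Q\le BQ$, with equality when $\pi$ is greedy. Both operators preserve inequalities, and for every constant $c$,

$$
B_\pi(Q+c)=B_\pi Q+\gamma c,\qquad B(Q+c)=BQ+\gamma c. \tag{1}
$$

Let $Q^\pi$ be the value function of $\pi$ and $Q^*$ the optimal one. The only results we quote are the textbook facts that $(B_\pi)^nQ\to Q^\pi$ for every $Q$, and that $Q^\pi\le Q^*=BQ^*$ (Puterman, 1994, Chapter 6).

Given weights $\lambda_n\ge0$ with $\sum_{n\ge1}\lambda_n=1$, the optimistic evaluation of $\pi$ is

$$
\Lambda_\pi Q=\sum_{n\ge1}\lambda_n(B_\pi)^nQ .
$$

The series converges because the sequence $(B_\pi)^nQ$ is bounded. By (1), adding a constant to $Q$ changes $\Lambda_\pi Q$ by a constant. The following lemma is the classical monotonicity argument.

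**Lemma 1 (Exact step)** *If $Q\le B_\pi Q$, then $W=\Lambda_\pi Q$ satisfies*

$$
B_\pi Q\le W\le Q^\pi\qquad\text{and}\qquad W\le BW .
$$

*Proof.* Applying $B_\pi$ repeatedly to the hypothesis gives $B_\pi Q\le(B_\pi)^2Q\le\cdots\le Q^\pi$, and $W$ is an average of the terms $(B_\pi)^nQ$. Since $B_\pi$ is affine, $BW\ge B_\pi W=\sum_{n\ge1}\lambda_n(B_\pi)^{n+1}Q\ge W$. ∎

## 3. Approximate case: shifting the errors

### 3.1. Performance bound

**Theorem 1 (Thiery & Scherrer, 2010a)** *In the finite discounted MDP above, let $(\lambda_n)_{n\ge1}$ be nonnegative weights with sum $1$, and let $Q_0$ be arbitrary. Suppose that for all $k\ge0$, the policy $\pi_{k+1}$ is greedy with respect to $Q_k$ and*

$$
Q_{k+1}=\sum_{n\ge1}\lambda_n(B_{\pi_{k+1}})^nQ_k+\epsilon_{k+1},\qquad\|\epsilon_{k+1}\|_\infty\le\epsilon .
$$

*Then*

$$
\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,\epsilon .
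$$

*Proof.* Let $\delta=2\epsilon/(1-\gamma)$, so that the interval $[-\delta,-\gamma\delta]$ has length $2\epsilon$. Adding constants to $Q_0$ and to the errors changes each $Q_k$ by a constant, so the same policies remain greedy. We may therefore replace the hypothesis on the errors, and the arbitrary initialization, by

$$
-\delta\le\epsilon_k\le-\gamma\delta\quad(k\ge1),\qquad\qquad Q_0\le BQ_0 . \tag{2}
$$

For the first condition, subtract $\epsilon+\gamma\delta$ from every error. For the second, subtract a large constant $c$ from $Q_0$, which raises $BQ_0-Q_0$ by $(1-\gamma)c$.

We claim that $Q_k\le BQ_k$ for all $k$. If this holds at step $k$, then Lemma 1 applies to $W=\Lambda_{\pi_{k+1}}Q_k$, because $B_{\pi_{k+1}}Q_k=BQ_k$. By (2) we have $W-\delta\le Q_{k+1}\le W-\gamma\delta$, so

$$
BQ_{k+1}\ \ge\ BW-\gamma\delta\ \ge\ W-\gamma\delta\ \ge\ Q_{k+1}, \tag{3}
$$

which proves the claim.

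Now let $d_k=\max_{s,a}(Q^*-Q_k)(s,a)$. Lemma 1 gives, at every step,

$$
Q^{\pi_{k+1}}\ \ge\ W\ \ge\ BQ_k\ \ge\ B(Q^*-d_k)\ =\ Q^*-\gamma d_k .
$$

Together with $Q^{\pi_{k+1}}\le Q^*$ and $Q_{k+1}\ge W-\delta$, this yields

$$
\|Q^*-Q^{\pi_{k+1}}\|_\infty\le\gamma d_k\qquad\text{and}\qquad d_{k+1}\le\gamma d_k+\delta .
$$

Hence $\limsup_k d_k\le\delta/(1-\gamma)$, and the asymptotic loss is at most $\gamma\delta/(1-\gamma)=2\gamma\epsilon/(1-\gamma)^2$. ∎

### 3.2. Discussion

The choice of $\delta$ comes from (3). Lowering $W$ by at most $\delta$ lowers $BW$ by at most $\gamma\delta$. The inequality $W\le BW$ therefore survives if every component of $W$ is lowered by at least $\gamma\delta$. The smallest $\delta$ that leaves room for errors of range $2\epsilon$ is $2\epsilon/(1-\gamma)$. This accounts for one factor $1/(1-\gamma)$ in the bound, and the recurrence on $d_k$ accounts for the other. Lowering a value function by a constant to obtain a lower bound on a policy's value is also the idea behind the bounds of MacQueen (1966).

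In the three-sequence analysis, the residual enters the distance and the gap through sums of products of transition matrices. These sums depend on the depth of the evaluation, and the dependence disappears only when the two estimates are combined. After our shift, the residual $Q_k-BQ_k$ and the gap $W-Q^{\pi_{k+1}}$ are both nonpositive, so neither has to be estimated. Only the distance remains, and no computation involves the values of the weights.

The proof applies unchanged when the weights vary from one iteration to the next, and when value functions are defined on states. For state values, Lesner & Scherrer (2013) show that the constant cannot be improved for Modified Policy Iteration.

The earlier method does give results that we do not recover, namely the componentwise and weighted $L_p$ bounds of Scherrer et al. (2012). It also covers the abstract contractive models of Bertsekas (2018), where the equalities (1) need not hold.

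## 4. Finitely many iterations

The shift can be adapted to each iteration, and it can also absorb an error in the greedy step. Write $\operatorname{span}(Q)=\max Q-\min Q$, the extrema being taken over components. Errors were already measured in span by Scherrer (2013).

**Theorem 2 (Non-asymptotic bound)** *With the MDP and weights of Theorem 1, let $Q_0$ be arbitrary. Suppose that for all $k\ge0$ and some scalars $\eta_k\ge0$,*

$$
B_{\pi_{k+1}}Q_k\ge BQ_k-\eta_k,\qquad Q_{k+1}=\Lambda_{\pi_{k+1}}Q_k+\epsilon_{k+1}.
$$

*Set $\epsilon_0=Q_0-Q^*$. Then for all $k\ge1$,*

$$
\|Q^*-Q^{\pi_k}\|_\infty\le\frac1{1-\gamma}\sum_{j=0}^{k-1}\gamma^{k-1-j}\bigl(\gamma\operatorname{span}(\epsilon_j)+\eta_j\bigr).
$$

*Proof.* Let $\delta_k=(\operatorname{span}(\epsilon_k)+\eta_k)/(1-\gamma)$ and $\rho_k=\gamma\delta_k+\eta_k$, so that $\delta_k-\rho_k=\operatorname{span}(\epsilon_k)$. Adding constants to $Q_0$ and to the errors alters neither the spans nor the differences $BQ_k-B_{\pi_{k+1}}Q_k$. We may thus assume that $-\delta_k\le\epsilon_k\le-\rho_k$ for all $k\ge0$.

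Put $W_k=Q_k-\epsilon_k$. Then $W_0=Q^*=BW_0$ and $W_{k+1}=\Lambda_{\pi_{k+1}}Q_k$. If $W_k\le BW_k$, then

$$
B_{\pi_{k+1}}Q_k\ \ge\ BQ_k-\eta_k\ \ge\ BW_k-\rho_k\ \ge\ W_k-\rho_k\ \ge\ Q_k .
$$

Lemma 1 therefore gives $W_{k+1}\le BW_{k+1}$, which continues the induction, and also

$$
Q^{\pi_{k+1}}\ \ge\ W_{k+1}\ \ge\ BW_k-\rho_k .
$$

Consequently $D_k=\max(Q^*-W_k)$ satisfies $D_0=0$, $D_{k+1}\le\gamma D_k+\rho_k$ and $\|Q^*-Q^{\pi_{k+1}}\|_\infty\le D_{k+1}$. Since $\rho_k=(\gamma\operatorname{span}(\epsilon_k)+\eta_k)/(1-\gamma)$, unrolling the recurrence gives the result. ∎

In particular, if $\|\epsilon_j\|_\infty\le\epsilon$ for $j\ge1$ and $\eta_j\le\eta$ for $j\ge0$, then

$$
\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2(\gamma-\gamma^k)\,\epsilon+(1-\gamma^k)\,\eta}{(1-\gamma)^2}+\frac{2\gamma^k}{1-\gamma}\|Q^*-Q_0\|_\infty .
$$

This matches the max-norm bound of Scherrer et al. (2012, Remark 2) for Modified Policy Iteration, in its form based on the initial distance to the optimal value.

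## Conclusion

We proved the max-norm performance bound for approximate optimistic policy iteration in finite discounted MDPs, with its original constant, for all weights and all initializations. Greedy policies ignore additive constants, so bounded errors can be moved into an interval $[-\delta,-\gamma\delta]$. Such errors preserve the inequality $Q\le BQ$, and the monotonicity argument of the exact case then completes the proof.

## References

Bertsekas, D. P. *Abstract Dynamic Programming*. Athena Scientific, 2nd edition, 2018.

Bertsekas, D. P. and Ioffe, S. Temporal differences-based policy iteration and applications in neuro-dynamic programming. Report LIDS-P-2349, MIT, 1996.

Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Lesner, B. and Scherrer, B. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.

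MacQueen, J. A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14:38–43, 1966.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Puterman, M. L. and Shin, M. C. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11):1127–1137, 1978.

Scherrer, B. Performance bounds for λ policy iteration and application to the game of Tetris. *Journal of Machine Learning Research*, 14, 2013. Preprint, with the span bounds: arXiv:0711.0694.

Scherrer, B., Gabillon, V., Ghavamzadeh, M., and Geist, M. Approximate modified policy iteration. In *ICML*, 2012. arXiv:1205.3054.

Sidford, A., Wang, M., Wu, X., and Ye, Y. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*, 2018. arXiv:1710.09988.

Thiery, C. and Scherrer, B. Least-squares λ policy iteration: bias-variance trade-off in control problems. In *ICML*, 2010a.

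Thiery, C. and Scherrer, B. Performance bound for approximate optimistic policy iteration. Technical report inria-00480952, INRIA, 2010b.
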